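# Total variation approximation of kernel regression residuals by an iid sample, for smooth error densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint distribution of all $n$ Nadaraya–Watson residuals in a regression model with a univariate random design. The regression function, the kernel and the positive error density are assumed smooth, moment conditions are imposed, and the bandwidth satisfies $nh^2/(\log n)^3\to\infty$ and $nh^6\to0$. We show that after one common random shift the residuals are asymptotically an iid sample from the error distribution, in total variation distance. The statement concerns their distribution with the covariates integrated out, and no sample splitting is used. Every statistic of the centered residuals therefore behaves as it does for centered true errors. The bandwidth range cannot in general be enlarged, apart from the logarithm. As an application we obtain the linear expansion of the centered residual process over every Donsker class, and empirical likelihood estimators under arbitrary square integrable constraints. In the heteroscedastic model the shift is replaced by an affine map.

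Short title: Residuals in total variation

AMS Classification: 62G08, 62G30, 62B15

Keywords and Phrases: Donsker class, empirical likelihood, error distribution, nonparametric regression, residuals, total variation

## 1 Introduction

Inference about the errors of a nonparametric regression model

$$Y_i=m(X_i)+\varepsilon_i\qquad(i=1,\dots,n)$$

usually starts from a method designed for an observed iid sample and applies it to residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$. This substitution has been justified one method at a time. Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2007) and Neumeyer and Van Keilegom (2010) treat the empirical distribution function. Müller, Schick and Wefelmeyer (2004) treat smooth linear statistics, Efromovich (2005) density estimators, and Heuchenne and Van Keilegom (2010) goodness-of-fit tests. For empirical likelihood see Hjort, McKeague and Van Keilegom (2009) and Peng and Schick (2018).

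Our starting point is the work of Kiwitt, Nagel and Neumeyer (2005), who build auxiliary information $E[g(\varepsilon_1)]=0$ into the estimator of the error distribution $F$. With observed errors, $g$ only has to be square integrable. With residuals these authors need $g$ to be smooth or the indicator of a half-line. Their Remarks 2.3 and 3.8 point out that any other $g$ would do if a suitable expansion were available. For smooth $g$ the expansion is

$$\frac1n\sum_{i=1}^n g(\hat\varepsilon_i)=\frac1n\sum_{i=1}^n g(\varepsilon_i)-E[g'(\varepsilon_1)]\,(\bar\varepsilon+h^2B)+o_P(n^{-1/2}),\tag{1.1}$$

where $\bar\varepsilon$ is the mean of the errors, $h$ the bandwidth and $B$ a constant. Whatever $g$ is, estimating the whole curve $m$ acts in (1.1) as if all errors had been moved by the same number.

We prove that this describes the entire joint distribution of the residuals. Suppose that the design is univariate and random, that the smoothness and moment conditions of section 2 hold, and that $(\log n)^{3/2}n^{-1/2}\ll h\ll n^{-1/6}$. Then for the Nadaraya–Watson estimator there is one random variable $\gamma$ such that

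$$d_{TV}\big(\mathcal L(\hat\varepsilon_1+\gamma,\dots,\hat\varepsilon_n+\gamma),\,F^{\otimes n}\big)\longrightarrow0.\tag{1.2}$$

Questions about the distribution of a statistic of the centered residuals thus reduce to the one-sample location model. The statistic need not be continuous, need not be asymptotically linear, and need not have a limit distribution.

The reason is not that residuals are close to errors. They differ by about $(nh)^{-1/2}$, which is far more than the distance between neighbouring order statistics. The fit also uses about $1/h$ degrees of freedom, and (1.2) is false for the regressogram.

The closest earlier results concern the empirical process. Pierce and Kopecky (1979) found that, in linear models with an intercept, it has the same limit as in the one-sample problem. Chen and Lockhart (2001) allow a growing number of parameters. The general approach of van der Vaart and Wellner (2007) asks for a Donsker property of the functions composed with all possible fits. If $\hat m$ is computed from an independent sample, (1.2) is an elementary Hellinger calculation. We are not aware of a total variation result for the full set of in-sample nonparametric residuals.

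In the proof we move the design points slightly while the errors are turned into residuals, in such a way that the joint distribution is almost preserved. The move is a Rosenblatt (1952) transformation that depends on the data. Its Jacobian is controlled through a trace and a Hilbert–Schmidt norm, an idea familiar from nonlinear transformations of Gaussian measures [Ramer (1974)].

Section 2 lists the assumptions and section 3 contains the results for the homoscedastic model. Section 4 treats heteroscedastic errors, and section 5 discusses applications and limitations. All proofs are in the appendices.

## 2 Model and assumptions

We begin with the homoscedastic model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$

**(M1)** The $X_i$ are iid on $[0,1]$ with distribution function $F_X$. Their density $f_X$ is positive and continuously differentiable on $[0,1]$, and $m\in C^2[0,1]$.

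**(M2)** The errors are iid, centered and independent of the design. Their distribution $F$ has an everywhere positive density $f\in C^3(\mathbb R)$.

Put $f_\theta(y)=f(y+\theta)$, write $\nabla$ for differentiation in $\theta$, and let

$$W_a(y)=\sup_{|\theta|\le a}\Big\{\frac{f(y)}{f_\theta(y)}+\sum_{l=0}^3\frac{|\nabla^lf_\theta(y)|}{f(y)}\Big\}.\tag{2.2}$$

**(M3)** For every $p<\infty$ there is $a>0$ with $E[W_a(\varepsilon_1)^p(1+|\varepsilon_1|)^4]<\infty$.

**Example 2.1** For logistic and $t$-distributions $W_a$ is bounded, so (M3) holds for the former, and for the latter with more than four degrees of freedom. It also holds for normal distributions and for the centered Gumbel distribution.

The residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$ are computed from

$$\hat m(x)=\frac{\sum_{j}K((x-X_j)/h)\,Y_j}{\sum_{j}K((x-X_j)/h)}.$$

**(K)** $K\in C^3(\mathbb R)$ is a symmetric probability density with compact support.

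**(H)** The deterministic bandwidths $h=h_n$ satisfy $nh^2/(\log n)^3\to\infty$ and $nh^6\to0$.

The conditions on $f$ and $K$ are stronger than those of Kiwitt, Nagel and Neumeyer (2005). Condition (H) is weaker than theirs and admits the usual choice $h\asymp n^{-1/5}$. Quantities with a vanishing denominator may be defined arbitrarily, since this happens with probability tending to zero.

## 3 Main asymptotic results

Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and denote the centered residuals by $\tilde\varepsilon_i=\hat\varepsilon_i-n^{-1}\sum_j\hat\varepsilon_j$.

**Theorem 3.1** *Assume model (2.1) with (M1)–(M3), (K) and (H). Then (1.2) holds with $\gamma=\int(\hat m-m)\,dF_X$. In particular,*

$$d_{TV}\big(\mathcal L(\tilde\varepsilon_1,\dots,\tilde\varepsilon_n),\ \mathcal L(\varepsilon_1-\bar\varepsilon,\dots,\varepsilon_n-\bar\varepsilon)\big)\longrightarrow0.\tag{3.1}$$

Measurable maps do not increase $d_{TV}$, which gives the following transfer principle.

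**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $S_n$ be any measurable maps on $\mathbb R^n$. The distributions of $S_n(\tilde\varepsilon_1,\dots,\tilde\varepsilon_n)$ and $S_n(\varepsilon_1-\bar\varepsilon,\dots,\varepsilon_n-\bar\varepsilon)$ have total variation distance tending to zero, uniformly in the choice of $S_n$. If $S_n$ is invariant under common shifts of its arguments, the same is true of $S_n(\hat\varepsilon_1,\dots,\hat\varepsilon_n)$ and $S_n(\varepsilon_1,\dots,\varepsilon_n)$.*

Apart from the logarithm, (H) is necessary.

**Theorem 3.3** *Assume model (2.1) with (M1)–(M3) and (K). Let $h\to0$ and $nh/\log n\to\infty$, and suppose that (3.1) holds.*

*(i) If $K$ attains its maximum at zero, then $nh^2\to\infty$.*

*(ii) If $m'(0)\neq0$, then $nh^6\to0$.*

**Remark 3.4** No condition on the rate of convergence of $\hat m$ alone is behind Theorem 3.1; the proof uses that the fit depends smoothly on the design points. For a regressogram, or a piecewise polynomial least squares fit, the residuals in each bin sum to zero. For centered errors, almost surely no nonempty proper subset does. With at least two occupied bins the two vectors can therefore be distinguished without error.

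We now return to the question raised by (1.1). For $g\in L^2(F)$ define

$$J(g)=\int g(y)f'(y)\,dy.$$

This equals $-E[g'(\varepsilon_1)]$ for smooth compactly supported $g$, and $f(y)$ for $g=I\{\cdot\le y\}$.

**Theorem 3.5** *Under the assumptions of Theorem 3.1, every $F$-Donsker class $\mathcal G$ satisfies*

$$\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(\tilde\varepsilon_i)-\frac1n\sum_{i=1}^n\big(g(\varepsilon_i)+J(g)\varepsilon_i\big)\Big|=o_P(n^{-1/2})$$

*in outer probability. In particular the expansion holds for each single $g\in L^2(F)$.*

No continuity, entropy bound or stability under translations is required of $\mathcal G$.

For a vector $g$ of constraint functions, let $\overline F_n(y)=\sum_ip_iI\{\tilde\varepsilon_i\le y\}$. Here the probability weights $p_i$ maximize $\prod_ip_i$ subject to $\sum_ip_ig(\tilde\varepsilon_i)=0$.

**Corollary 3.6** *Under the assumptions of Theorem 3.1, let $g$ be measurable with $E[g(\varepsilon_1)]=0$ and with $\Sigma=E[g(\varepsilon_1)g(\varepsilon_1)^T]$ finite and positive definite. Put*

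$$g_y=I\{\cdot\le y\}-E[g(\varepsilon_1)I\{\varepsilon_1\le y\}]^T\Sigma^{-1}g.$$

*Then $\overline F_n$ exists with probability tending to one, and uniformly in $y\in\mathbb R$*

$$\overline F_n(y)=\frac1n\sum_{i=1}^n\big(g_y(\varepsilon_i)+J(g_y)\varepsilon_i\big)+o_P(n^{-1/2}).$$

This is the expansion in Theorems 3.3 and 3.7 of Kiwitt, Nagel and Neumeyer (2005), now for every square integrable constraint. Their bias term is absent because the residuals have been centered.

## 4 The heteroscedastic case

Consider

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.\tag{4.1}$$

The residuals are now $\hat\varepsilon_i=(Y_i-\hat m(X_i))/\hat\sigma(X_i)$, where

$$\hat\sigma^2(x)=\frac{\sum_jK((x-X_j)/h)\,(Y_j-\hat m(x))^2}{\sum_jK((x-X_j)/h)}.$$

In this model $\tilde\varepsilon_1,\dots,\tilde\varepsilon_n$ denote the residuals standardized to empirical mean zero and variance one. In (2.2) we take $\theta\in\mathbb R^2$ and $f_\theta(y)=(1+\theta_2)f(\theta_1+(1+\theta_2)y)$.

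**(M4)** The function $\sigma\in C^2[0,1]$ is positive, and $E[\varepsilon_1^2]=1$. For every $p<\infty$ there is $a>0$ with $E[W_a(\varepsilon_1)^p(1+|\varepsilon_1|)^8]<\infty$.

The moment condition holds for standardized normal and logistic distributions, and for standardized $t$-distributions with more than eight degrees of freedom.

**Theorem 4.1** *Assume model (4.1) with (M1), (M2), (M4), (K) and (H). Put*

$$\gamma_1=\int\frac{\hat m-m}{\sigma}\,dF_X,\qquad\gamma_2=\int\frac{\hat\sigma-\sigma}{\sigma}\,dF_X.$$

*Then*

$$d_{TV}\big(\mathcal L\big((\gamma_1+(1+\gamma_2)\hat\varepsilon_i)_{i\le n}\big),\,F^{\otimes n}\big)\longrightarrow0.$$

*Hence the distributions of the standardized residuals and of the standardized errors have total variation distance tending to zero. Theorem 3.5 and Corollary 3.6 remain valid when, for every function $g$, the term $J(g)\varepsilon_i$ is replaced by*

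$$\varepsilon_i\int g(y)f'(y)\,dy+\frac{\varepsilon_i^2-1}2\int g(y)\big(f(y)+yf'(y)\big)\,dy.$$

## 5 Discussion of the asymptotic results

The assumptions of Theorem 3.1 are in force in the following examples.

**Example 5.1** Take any test of normality that is invariant under changes of location and scale. It may be the Shapiro–Wilk test, a test based on spacings, or a test based on the extreme observations. Apply it to the residuals, with the critical values for an iid sample of size $n$. By Corollary 3.2 its rejection probability differs by $o(1)$ from that for the true errors. No analysis of the statistic and no bootstrap are needed. By Theorem 4.1 the same holds in model (4.1), under the assumptions stated there.

**Example 5.2** Let a density estimator be equivariant under shifts. Examples are a kernel estimator with cross-validated bandwidth and the log-concave maximum likelihood estimator. Centering the true errors changes its $L^1$-loss by at most $|\bar\varepsilon|\int|f'|=O_P(n^{-1/2})$. Thus every rate of convergence in probability slower than $n^{-1/2}$ carries over to centered residuals, together with its constant.

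**Example 5.3** Kiwitt, Nagel and Neumeyer (2005) note that imposing a true constraint on residuals can increase the asymptotic variance. Theorem 3.1 explains this: the constraint is imposed on a sample whose location has been lost.

One can instead maximize the empirical likelihood under $\sum_ip_ig(\hat\varepsilon_i-\mu)=0$ over both the weights and $\mu$. The likelihood ratio and the estimator $\sum_ip_iI\{\hat\varepsilon_i-\hat\mu\le y\}$ are then shift invariant. Their distributions are therefore asymptotically those for an observed sample with unknown location. Whenever the results of Qin and Lawless (1994) apply to that problem, their limit laws hold for residuals too. This includes the chi-square test of the auxiliary information.

**Remark 5.4** The design is integrated out in all our statements. They do not cover statistics that pair residuals with covariates, such as tests of independence. Multivariate designs and data-driven choices of $h$ are not treated. We do not know whether the logarithm in (H) can be removed.

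## A Appendix: Auxiliary results

### Notation

We treat both models together. For (2.1) let $q=1$, $\sigma\equiv1$ and $\iota(y)=1$. For (4.1) let $q=2$ and $\iota(y)=(1,y)^T$. For $\theta\in\mathbb R^q$ write

$$\theta\circ y=y+\theta^T\iota(y),$$

and let $\theta^{-1}\circ y$ denote the inverse map. Then $f_\theta$ is the density of $\theta^{-1}\circ\varepsilon_1$. Fix $a<1/2$ such that the moment condition in (M3) or (M4) holds with $p=24$, and put $W=W_a$. Constants $C$ do not depend on $n$, which is taken large throughout.

Replacing $X_i$ by $F_X(X_i)$, we may assume a uniform design. The functions $m,\sigma$ remain in $C^2$, and the kernel becomes

$$k(x,t)=h^{-1}K\big((F_X^{-1}(x)-F_X^{-1}(t))/h\big).$$

Define the vector

$$\varphi(x;t,y)=k(x,t)\bigg(\Big(\frac{m(t)-m(x)+\sigma(t)y}{\sigma(x)}\Big)^j\bigg)_{j=0,\dots,q}=\sum_{r=0}^qc_r(x,t)\,y^r .$$

The coefficients $c_r$ vanish for $|x-t|>Ch$, and differentiation gives

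$$\begin{aligned}|\partial_x^i\partial_t^jc_r|&\le Ch^{-1-i-j}&&(i,j\le2,\ i+j\le3),\\ |\partial_t^j(\partial_x+\partial_t)c_r|&\le Ch^{-1-j}&&(j=0,1).\end{aligned}\tag{A.1}$$

For data $\omega=(X_i,\varepsilon_i)_{i\le n}$ let $M(x)=n^{-1}\sum_i\varphi(x;X_i,\varepsilon_i)$, and let $M^\circ(x)$ be its expectation in the model. Put $\hat\theta=\Psi(M)$, where

$$\Psi(M)=\frac{M_1}{M_0}\quad(q=1),\qquad\Psi(M)=\bigg(\frac{M_1}{M_0},\ \Big(\frac{M_2}{M_0}-\frac{M_1^2}{M_0^2}\Big)^{1/2}-1\bigg)^T\quad(q=2).$$

Then $\varepsilon_i=\hat\theta(X_i)\circ\hat\varepsilon_i$, and $\gamma=\int_0^1\hat\theta$ is the quantity in Theorems 3.1 and 4.1. Let $\Lambda(\gamma)=1$ for $q=1$, and $\Lambda(\gamma)=\begin{pmatrix}1&\gamma_1\\0&1+\gamma_2\end{pmatrix}^{-1}$ for $q=2$. The function

$$\hat\delta=\Gamma(\omega):=\Lambda(\gamma)(\hat\theta-\gamma)$$

satisfies

$$\int_0^1\hat\delta=0,\qquad\varepsilon_i=\hat\delta(X_i)\circ(\gamma\circ\hat\varepsilon_i).\tag{A.2}$$

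Let $\mathcal O\subset((0,1)\times\mathbb R)^n$ be the open set on which $M_0$ and, for $q=2$, $\hat\sigma$ are positive on $[0,1]$, and $\|\hat\delta\|_\infty<1/2$. The map $\Gamma:\mathcal O\to C^1([0,1],\mathbb R^q)$ is continuously differentiable.

With a constant $b\ge1$ to be fixed in Lemma A.2, set

$$\tau=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad\rho=b(\tau+h),\qquad\rho_2=b(\tau+h^{3/2}).$$

Condition (H) implies

$$\rho^2(\log n)^2/h\to0,\qquad\sqrt n\,\rho_2^2\to0,\qquad\rho\rho_2^2=o(\tau h).\tag{A.3}$$

Let $\mathcal D$ be the set of $\delta\in C^1([0,1],\mathbb R^q)$ with Lipschitz derivative and

$$\int_0^1\delta=0,\qquad\|\delta^{(l)}\|_\infty\le\rho h^{-l}\ \ (l=0,1,2),\qquad\|\delta\|_2\le\rho_2 .$$

This set is convex and compact in $C^1$.

### Moving the design

For $\delta\in C^1$ with $\|\delta\|_\infty<1/2$ define

$$\bar f_\delta(e)=\int_0^1f_{\delta(x)}(e)\,dx,\qquad\Theta_\delta(t,e)=\frac1{\bar f_\delta(e)}\int_0^tf_{\delta(x)}(e)\,dx,$$

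and

$$\mathcal T_\delta(t,y)=(\Theta_\delta(t,e),e),\qquad\text{where } e=\delta(t)^{-1}\circ y.$$

This is a diffeomorphism of $(0,1)\times\mathbb R$ with Jacobian determinant $f(y)/\bar f_\delta(e)$, and $\mathcal T_0$ is the identity. Both $\mathcal T_\delta$ and its inverse are continuously differentiable jointly in $\delta$ and their arguments.

In the rest of this appendix $\omega'=(U_i,e_i)_{i\le n}$ is an iid sample from $\mathrm{Unif}(0,1)\otimes F$. From it we construct artificial data and their fit,

$$\omega(\delta)=(X_i^\delta,\varepsilon_i^\delta)_{i\le n}=\big(\mathcal T_\delta^{-1}(U_i,e_i)\big)_{i\le n},\qquad G(\delta)=\Gamma(\omega(\delta)).$$

By (A.2), a fixed point of $G$ yields data whose adjusted residuals $\gamma\circ\hat\varepsilon_i$ are exactly the $e_i$.

For functions $g(t;u,e)$ write

$$P_n^\delta g=\frac1n\sum_{i=1}^ng(X_i^\delta;U_i,e_i),\qquad P^\delta g=\iint g(t;\Theta_\delta(t,e),e)\,f_{\delta(t)}(e)\,dt\,de .$$

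Thus $P^\delta g$ would be the mean of $P_n^\delta g$ if the $e_i$ had density $\bar f_\delta$. Substituting $y=\delta(t)\circ e$ shows that

$$P^\delta\big[\psi(t,\delta(t)\circ e)\big]=E[\psi(X_1,\varepsilon_1)].\tag{A.4}$$

Let $\mathcal W$ consist of the functions

$$w(u,e)=u^ie^j\ \partial_\theta^\alpha\big(1/f_\theta(e)\big)\ \partial_{\theta'}^\beta f_{\theta'}(e),$$

with $i\le1$, $j\le q$, $|\alpha|\le1$, $|\beta|\le2$ and $|\theta|,|\theta'|\le a$. It contains the monomials $e^j$. Its elements, and their Lipschitz constants in $(\theta,\theta')$, are bounded by $H(e)=CW(e)^6(1+|e|)^q$, and $E[H(e_1)^4]<\infty$.

For a function $w$ of $(u,e)$, let $\|w\|_*$ be the infimum of the total masses of signed measures that represent $w$ as a mixture of elements of $\mathcal W$.

**Lemma A.1** *There are events $\Omega_n$ with probability tending to one and a constant $C$, both independent of $b$, with the following property. For large $n$, on $\Omega_n$,*

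$$|(P_n^\delta-P^\delta)g|\le C\tau\Big(\frac h\ell\Big)^{1/2}\int_0^1\big(\|g(t;\cdot)\|_*+\ell\,\|\partial_tg(t;\cdot)\|_*\big)\,dt$$

*for $\ell\in\{h,1\}$, all $\delta\in\mathcal D$ and all $g$ that are absolutely continuous in $t$.*

**Proof.** We first show that, uniformly in $\delta\in\mathcal D$, $w\in\mathcal W$ and intervals $I$ of length at most $2\ell$,

$$\big|(P_n^\delta-P^\delta)\big[w\,I\{t\in I\}\big]\big|\le C\tau\sqrt{h\ell}.\tag{A.5}$$

Let $\lambda(e)$ collect the entries of $\nabla f_0(e)/f(e)$ and $\nabla^2f_0(e)/f(e)$. Put $z_\delta=\bar f_\delta/f-1$. Since $\int\delta=0$, we have $|z_\delta|\le CW\rho_2^2$. Apply Taylor's formula to both terms of

$$\Theta_\delta(t,e)=\int_0^t\frac{f_{\delta(x)}(e)}{f(e)}\,dx-\Theta_\delta(t,e)z_\delta(e).$$

This gives first $|\Theta_\delta-t|\le CW\rho$ and then

$$\Theta_\delta(t,e)=t+\alpha_\delta(t)^T\lambda(e)+O\big(W(e)^2\rho\rho_2^2\big).$$

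For large $n$ the function $\alpha_\delta$ and its Lipschitz constant are bounded by one.

Round $t$ and $\alpha_\delta(t)$ to points $t_*,\alpha_*$ of a grid of mesh $1/n$. We have $I\{X_i^\delta\le t\}=I\{U_i\le\Theta_\delta(t,e_i)\}$. By (A.3) this equals $I\{U_i\le t_*+\alpha_*^T\lambda(e_i)\}$ unless $(U_i,e_i)$ lies in the strip

$$S=\{(u,e):|u-t_*-\alpha_*^T\lambda(e)|\le\tau hW(e)^2\}.$$

Round the parameters of $w$ in the same way, at a cost of $CH/n$. It remains to control polynomially many fixed functions of two kinds. The first is $HI_S$, whose mean and second moment are at most $C\tau h$. The second is $w$ times the difference of the rounded indicators for the two endpoints of $I$. Its second moment is at most $C\ell$.

With probability tending to one $\max_iH(e_i)\le n^{1/4}$, and truncation at this level changes means by $O(n^{-3/4})$. Bernstein's inequality and a union bound show that, with probability tending to one, all these averages are within

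$$C\big\{(\ell\log n/n)^{1/2}+n^{-3/4}\log n\big\}\le C\tau\sqrt{h\ell}$$

of their means. This defines $\Omega_n$. Finally, replacing the density $f$ of $e_i$ by $\bar f_\delta$ changes the mean in (A.5) by at most $C\rho_2^2\ell=o(\tau\sqrt{h\ell})$, because $\partial_t\Theta_\delta\le W^2$. This proves (A.5).

Now partition $[0,1]$ into intervals $I=[t_0,t_1]$ with lengths in $[\ell,2\ell]$. On each of them

$$g(t;\cdot)=\frac1{|I|}\int_Ig(s;\cdot)\,ds+\int_I\partial_sg(s;\cdot)\Big(I\{s<t\}-\frac{t_1-s}{|I|}\Big)ds.$$

Apply (A.5) under the integrals and sum over the partition. □

The lemma and its proof are unchanged if finitely many functions bounded by $CH$ are added to $\mathcal W$.

**Lemma A.2** *For a suitable $b$ and large $n$ the following holds on $\Omega_n$. For every $\delta\in\mathcal D$ we have $\omega(\delta)\in\mathcal O$ and $G(\delta)\in\mathcal D$, and the function $M$ computed from $\omega(\delta)$ satisfies*

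$$\|(M-M^\circ)^{(l)}\|_\infty\le C\tau h^{-l}\qquad(l=0,1,2).\tag{A.6}$$

*The map $G$ has a fixed point in $\mathcal D$.*

**Proof.** Apply Lemma A.1 with $\ell=h$ to $g=\partial_x^l\varphi(x;t,\delta(t)\circ e)$. By (A.1) and (A.4) this gives (A.6). The constant does not depend on $b$, since eventually $|\delta|+h|\delta'|\le1$.

The function $M_0^\circ$ is bounded away from zero, and $(M^\circ)^{(l)}=O(h^{-l})$. The functions $M_1^\circ$ and, for $q=2$, $M_2^\circ-M_0^\circ$ have the form $\int k(x,t)d(x,t)\,dt$ with $d\in C^2$ and $d(x,x)=0$. Their $l$-th derivatives are therefore $O(h^{1-l})$. By the symmetry of $K$, the functions themselves are $O(h^2)$ at distance at least $Ch$ from the boundary. With (A.6) it follows that

$$\|G(\delta)^{(l)}\|_\infty\le C_0(\tau+h)h^{-l},\qquad\|G(\delta)\|_2\le C_0(\tau+h^{3/2}),$$

where $C_0$ does not depend on $b$. Choose $b=\max(C_0,1)$. Then $G$ maps $\mathcal D$ continuously into itself, and Schauder's theorem gives a fixed point. □

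### The derivative of $G$

Fix $\delta\in\mathcal D$, and let $\psi(t,y)$ be a polynomial in $y$ of degree at most $q$ with coefficients in $C^2[0,1]$. Differentiate the equations

$$\int_0^1\big(I\{x\le X_i^\delta\}-U_i\big)f_{\delta(x)}(e_i)\,dx=0,\qquad\varepsilon_i^\delta=\delta(X_i^\delta)\circ e_i$$

with respect to $\delta$ in the direction $\eta$. The derivative of $n^{-1}\sum_i\psi(X_i^\delta,\varepsilon_i^\delta)$ is then seen to be $P_n^\delta\dot\psi_\eta$, where

$$\begin{aligned}\dot\psi_\eta(t;u,e)&=\partial_y\psi(t,\delta(t)\circ e)\,\iota(e)^T\eta(t)-\frac{R_\eta(t;u,e)}{f_{\delta(t)}(e)}\,\frac d{dt}\big[\psi(t,\delta(t)\circ e)\big],\\ R_\eta(t;u,e)&=\int_0^1\big(I\{x\le t\}-u\big)\nabla f_{\delta(x)}(e)^T\eta(x)\,dx .\end{aligned}\tag{A.7}$$

The two terms of $\dot\psi_\eta$ nearly cancel on average. Put $\bar\psi(e)=\int\psi(t,\delta(t)\circ e)\,\Theta_\delta(dt,e)$. Integration by parts gives

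$$\int_0^1\big(I\{x\le t\}-\Theta_\delta(t,e)\big)\frac d{dt}\big[\psi(t,\delta(t)\circ e)\big]dt=\bar\psi(e)-\psi(x,\delta(x)\circ e).\tag{A.8}$$

Moreover $\int\psi(x,\theta\circ e)f_\theta(e)\,de$ does not depend on $\theta$, so

$$\int\big\{\partial_y\psi(x,\theta\circ e)\,\iota(e)f_\theta(e)+\psi(x,\theta\circ e)\nabla f_\theta(e)\big\}\,de=0.\tag{A.9}$$

These two identities yield

$$P^\delta\dot\psi_\eta=-\iint\bar\psi(e)\,\nabla f_{\delta(x)}(e)^T\eta(x)\,dx\,de.\tag{A.10}$$

Let $\mathcal I$ be the set of dyadic subintervals of $[0,1]$ of length at least $h$. Let $\mathcal H$ be the Hilbert space of absolutely continuous $\eta:[0,1]\to\mathbb R^q$ with $\int\eta=0$ and $\eta'\in L^2$, normed by

$$\|\eta\|_{\mathcal H}^2=\sum_{I\in\mathcal I}\Big|\int_I\eta\Big|^2+h^3\|\eta'\|_2^2 .$$

On each shortest $I\in\mathcal I$ we have $\sup_I|\eta|\le|I|^{-1}|\int_I\eta|+(|I|\int_I|\eta'|^2)^{1/2}$. Every $[0,t]$ is a disjoint union of $O(\log n)$ members of $\mathcal I$ and an interval shorter than $2h$. Hence

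$$h\|\eta\|_\infty+h^{1/2}\|\eta\|_2+h^{3/2}\|\eta'\|_2+(\log n)^{-1/2}\sup_t\Big|\int_0^t\eta\Big|\le C\|\eta\|_{\mathcal H}.\tag{A.11}$$

For $c\in C^2[0,1]$ define

$$[c]=h^{-1/2}\|c\|_2+\|c'\|_1+h\|c''\|_1,$$

and let $[\psi]$ be the sum of $[c]$ over the coefficients of $\psi$.

**Lemma A.3** *On $\Omega_n$, for all $\delta\in\mathcal D$, $\eta\in\mathcal H$ and $\psi$ as above,*

$$|P_n^\delta\dot\psi_\eta|\le C\rho\,(\log n)^{1/2}\,[\psi]\,\|\eta\|_{\mathcal H}.$$

**Proof.** We may take $\psi=c(t)y^r$ and $\|\eta\|_{\mathcal H}=1$. Since $\int\eta=0$, we can replace $\nabla f_{\delta(x)}$ in (A.10) by $\nabla f_{\delta(x)}-\nabla f_0$. Thus

$$|P^\delta\dot\psi_\eta|\le C\rho\|c\|_1\|\eta\|_1\le C\rho[c].$$

For $(P_n^\delta-P^\delta)\dot\psi_\eta$ we bound the integral in Lemma A.1 with $\ell=h$. The first term of (A.7) is a polynomial in $e$ of degree at most $q$. By (A.11) it contributes at most

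$$C\int\big(|c||\eta|+h|c'||\eta|+h|c||\eta'|\big)\le C[c].$$

In the second term write

$$R_\eta=\nabla f_0^T\int_0^t\eta+\int_0^1\!\!\int_0^1\big(I\{x\le t\}-u\big)\,\delta(x)^T\nabla^2f_{s\delta(x)}\,\eta(x)\,ds\,dx,$$

and note that $\partial_tR_\eta=\nabla f_{\delta(t)}^T\eta(t)$. So $R_\eta$ and $h\partial_tR_\eta$ are mixtures of functions $u^i\partial^\beta f_{\theta'}$. By (A.11) and (A.3) their total mass is at most

$$C\big\{(\log n)^{1/2}+\rho h^{-1/2}\big\}\le C(\log n)^{1/2}.$$

The factor $\frac d{dt}[c(t)(\delta(t)\circ e)^r]$ is a polynomial in $e$. Its coefficients, and $h$ times their derivatives, are bounded by $C(|c'|+h|c''|+\rho|c|/h)$. The integral of this bound is at most $C[c]$. Differentiating $1/f_{\delta(t)}$ and multiplying by $h$ produces the bounded factor $h\delta'$ and a first derivative of $1/f_\theta$.

The second term therefore contributes at most $C(\log n)^{1/2}[c]$. As $\tau\le\rho$, the assertion follows. □

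Let $D$ be the derivative of $G$ at $\delta$. It has rank at most $2n$, and its range lies in $\mathcal H$. Formula (A.7) defines it on all of $\mathcal H$.

**Lemma A.4** *On $\Omega_n$ we have $\sup_{\delta\in\mathcal D}|\det(\mathrm{Id}-D)|\le1+o(1)$, where the $o(1)$ is deterministic.*

**Proof.** We have $|1-z|\le\exp(-\operatorname{Re}z+|z|^2/2)$ for $z\in\mathbb C$. The squared moduli of the eigenvalues of $D$ sum to at most its squared Hilbert–Schmidt norm on $\mathcal H$. Thus

$$\log|\det(\mathrm{Id}-D)|\le|\operatorname{tr}D|+\tfrac12\|D\|_{HS}^2.\tag{A.12}$$

By the chain rule, $(D\eta)(x)=P_n^\delta\dot\psi_\eta$ with $\psi=\Phi(x;\cdot,\cdot)$, taken componentwise, where

$$\Phi(x;t,y)=v(x)\varphi(x;t,y)-A(x)\int_0^1\Psi'(M(z))\,\varphi(z;t,y)\,dz .$$

Here $\Psi'$ is the Jacobian matrix, $v=\Lambda(\gamma)\Psi'(M)$, and $-A(x)$ is the derivative of $\Lambda(\gamma)(\hat\theta(x)-\gamma)$ in $\gamma$. We have

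$$|v|+|A|\le C,\qquad|v'|\le C/h,\qquad|A'|\le C\rho/h,\qquad\int_0^1\Phi(x;t,y)\,dx=0 .$$

*Step 1: the Hilbert–Schmidt norm.* For a matrix function $\chi$ on $[0,1]$, extended by zero, let $V(\chi)$ be its total variation. Integration by parts gives

$$\frac d{dt}\int\chi(x)c_r(x,t)\,dx=\int\chi(x)(\partial_x+\partial_t)c_r(x,t)\,dx+\int d\chi(x)\,c_r(x,t).$$

By (A.1), the function $c_\chi(t)=\int\chi(x)c_r(x,t)\,dx$ therefore satisfies

$$\|c_\chi\|_2\le C\|\chi\|_2,\qquad\|c_\chi'\|_1+h\|c_\chi''\|_1\le CV(\chi).\tag{A.13}$$

The same integration by parts with $x$ and $t$ interchanged shows that $\|(M^\circ)'\|_1\le C$. With (A.6) and $\tau\le h^{1/2}$ we obtain, for $I\in\mathcal I$,

$$V\big(I\{\cdot\in I\}\Psi'(M)\big)\le C(1+\tau|I|/h)\le C(|I|/h)^{1/2}.\tag{A.14}$$

It follows from (A.13), (A.14) and (A.1) that

$$\Big[\int_I\Phi(x;\cdot,\cdot)\,dx\Big]\le C(|I|/h)^{1/2},\qquad[\partial_x\Phi(x;\cdot,\cdot)]\le Ch^{-2}.$$

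Lemma A.3 now bounds the norms of the linear functionals $\eta\mapsto\int_ID\eta$ and $\eta\mapsto(D\eta)'(x)$. Summing $\|D\eta\|_{\mathcal H}^2$ over an orthonormal basis gives

$$\|D\|_{HS}^2\le C\rho^2\log n\Big(\sum_{I\in\mathcal I}\frac{|I|}h+h^3h^{-4}\Big)\le\frac{C\rho^2(\log n)^2}h\longrightarrow0 .$$

*Step 2: the trace.* By (A.7), $D$ is a sum of $2n$ operators of rank at most one. Adding their traces gives $\operatorname{tr}D=P_n^\delta T$, with

$$\begin{aligned}T(t;u,e)={}&\iota(e)^T\partial_y\Phi(t;t,\delta(t)\circ e)\\&-\frac1{f_{\delta(t)}(e)}\int_0^1\big(I\{x\le t\}-u\big)\nabla f_{\delta(x)}(e)^T\frac d{dt}\big[\Phi(x;t,\delta(t)\circ e)\big]dx.\end{aligned}$$

Apply (A.8) and (A.9) to the components of $\Phi(x;\cdot,\cdot)$, for each fixed $x$. This gives

$$P^\delta T=-\iint\nabla f_{\delta(x)}(e)^T\,\bar\Phi(x;e)\,dx\,de .$$

Here $\int\bar\Phi\,dx=0$ and $\int|\bar\Phi|\,dx\le C(1+|e|)^q$. Subtracting $\nabla f_0$ from $\nabla f_{\delta(x)}$ shows that $|P^\delta T|\le C\rho$.

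To bound $(P_n^\delta-P^\delta)T$, write $T=T_0+T_1+T_2$. The function $T_2$ collects the terms containing $A$. The function $T_0$ is obtained from the other terms by replacing $\delta$ with zero and $v$ with $v^\circ=\Lambda(\gamma)\Psi'(M^\circ)$. The rest is $T_1$.

By (A.13) and (A.14) with $I=[0,1]$, and since $h\le\rho$,

$$\int\big(\|T_2\|_*+h\|\partial_tT_2\|_*\big)\,dt\le C\rho/h.$$

The same bound holds for $T_1$. To see this, make the replacements one factor at a time. Every resulting summand contains one of

$$\delta,\qquad h\delta',\qquad v-v^\circ,\qquad1/f_\delta-1/f_0,\qquad\nabla f_\delta-\nabla f_0 .$$

Each of these is $O(\rho)$ with derivative $O(\rho/h)$, the last two in the sense of the total mass of a mixture. By (A.1), the other factors contribute $O(1/h)$ after the integration over $x$, and $O(1/h^2)$ if differentiated in $t$. The latter includes the term from differentiating $I\{x\le t\}$. Lemma A.1 with $\ell=h$ therefore gives

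$$|(P_n^\delta-P^\delta)(T_1+T_2)|\le C\tau\rho/h.$$

The function $T_0$ is a finite linear combination of fixed elements of $\mathcal W$. Its coefficients are constant multiples of entries of

$$v^\circ(t)c_r(t,t),\qquad\int_0^tv^\circ(x)\,\partial_tc_r(x,t)\,dx,\qquad\int_0^1v^\circ(x)\,\partial_tc_r(x,t)\,dx .$$

They are $O(1/h)$, and so are their total variations in $t$. For the first this follows from (A.1) and $V(v^\circ)\le C$. For the integrals, substitute $x=t+s$. The derivative in $t$ is then

$$\int dv^\circ(x)\,\partial_tc_r+\int v^\circ(\partial_x+\partial_t)\partial_tc_r\,dx,$$

taken over the respective range, and its $L^1$-norm is $O(1/h)$ by (A.1). Lemma A.1 with $\ell=1$ gives $|(P_n^\delta-P^\delta)T_0|\le C\tau h^{-1/2}$.

Altogether $|\operatorname{tr}D|\le C(\rho+\tau\rho/h+\tau h^{-1/2})$, which tends to zero by (A.3). The lemma follows from (A.12). □

## B Appendix: Proofs of main results

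### Proof of Theorem 3.1 and of the first part of Theorem 4.1

On $\mathcal O$ define the continuously differentiable map

$$\mathcal T(\omega)=\big(\mathcal T_{\Gamma(\omega)}(X_i,\varepsilon_i)\big)_{i\le n}.$$

By (A.2) its second coordinates are the variables $\gamma\circ\hat\varepsilon_i$. The true data have distribution $Q=(\mathrm{Unif}(0,1)\otimes F)^{\otimes n}$. We bound the image of $Q$ under $\mathcal T$ from below.

Let $\omega'\in\Omega_n$, and let $\delta$ be a fixed point from Lemma A.2. Then $\mathcal T(\omega(\delta))=\omega'$. Let $L$ be the block diagonal derivative of $(\mathcal T_\delta(X_i,\varepsilon_i))_{i\le n}$ at $\omega(\delta)$, with $\delta$ held fixed. The identity $\mathcal T_\delta(\omega(\delta))=\omega'$ holds for all $\delta$, so the derivative of this map with respect to $\delta$ is $-L\,\partial_\delta\omega$. Hence

$$\mathcal T'(\omega(\delta))=L\,(\mathrm{Id}-\partial_\delta\omega\ \Gamma').$$

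The operators $\partial_\delta\omega\,\Gamma'$ and $D=\Gamma'\,\partial_\delta\omega$ have the same nonzero eigenvalues, with the same multiplicities. Therefore

$$|\det\mathcal T'(\omega(\delta))|=|\det(\mathrm{Id}-D)|\prod_{i=1}^n\frac{f(\varepsilon_i^\delta)}{\bar f_\delta(e_i)} .$$

By Sard's theorem almost every $\omega'$ is a regular value of $\mathcal T$. By the area formula, the image measure dominates the measure whose Lebesgue density is the sum of $\prod_if(\varepsilon_i)/|\det\mathcal T'(\omega)|$ over the regular preimages $\omega$. We keep only the preimage $\omega(\delta)$. For almost all $\omega'\in\Omega_n$, the density with respect to $Q$ is thus at least

$$\inf_{\delta\in\mathcal D}\ \frac1{|\det(\mathrm{Id}-D)|}\prod_{i=1}^n\big(1+z_\delta(e_i)\big),\qquad z_\delta=\bar f_\delta/f-1.\tag{B.1}$$

Since $\int\delta=0$,

$$z_\delta(e)=\int_0^1\!\!\int_0^1(1-s)\,\delta(x)^T\,\frac{\nabla^2f_{s\delta(x)}(e)}{f(e)}\,\delta(x)\,ds\,dx .$$

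The functions $\nabla^2f_\theta/f$, $|\theta|\le a$, have mean zero under $F$ and are Lipschitz in $\theta$ with a square integrable constant. They form a Donsker class [van der Vaart (1998), Example 19.7]. Under $Q$ we therefore have, by (A.3),

$$\sup_{\delta\in\mathcal D}\Big|\sum_iz_\delta(e_i)\Big|=O_P(\sqrt n\rho_2^2)=o_P(1),\qquad\sup_{\delta\in\mathcal D}\sum_iz_\delta(e_i)^2=O_P(n\rho_2^4)=o_P(1).$$

So the product in (B.1) tends to one in probability, uniformly in $\delta$. By Lemma A.4 there are numbers $\kappa_n\to0$ such that (B.1) is at least $1-\kappa_n$ outside a set of $Q$-measure $\kappa_n$. Consequently

$$Q\{\omega\in\mathcal O:\mathcal T(\omega)\in B\}\ge Q(B)-2\kappa_n$$

for all Borel sets $B$. Applying this also to complements, and keeping only the second coordinates, we obtain

$$d_{TV}\big(\mathcal L((\gamma\circ\hat\varepsilon_i)_{i\le n}),F^{\otimes n}\big)\le2\kappa_n .$$

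Centering, respectively standardizing, removes $\gamma$. □

### Proof of Theorem 3.3

We use the original design scale. Let $S$ be the Nadaraya–Watson weight matrix, $\Pi$ the centering projection and $\beta=(S-\mathrm{Id})(m(X_i))_{i\le n}$. Then

$$\Delta_n:=\sum_i\tilde\varepsilon_i^2-\sum_i(\varepsilon_i-\bar\varepsilon)^2=\varepsilon^TN\varepsilon-2\beta^T\Pi(\mathrm{Id}-S)\varepsilon+|\Pi\beta|^2,$$

where $N=S^T\Pi S-\Pi S-S^T\Pi$.

Since $nh/\log n\to\infty$, kernel averages over the design are uniformly close to their expectations. Hence the row and column sums of $S$, and so its operator norm, are $O_P(1)$. For the same reason $h\operatorname{tr}S\to K(0)$ and $h\operatorname{tr}S^TS\to\int K^2$ in probability. Conditionally on the design, the variance of $\varepsilon^TN\varepsilon$ is at most $C\operatorname{tr}N^2=O_P(1/h)$. Thus

$$\Delta_n=\frac{E[\varepsilon_1^2]}h\Big(\int K^2-2K(0)+o_P(1)\Big)+|\Pi\beta|^2+O_P(|\Pi\beta|).$$

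(i) Suppose $nh^2$ is bounded along a subsequence. Then $|\beta|^2\le Cnh^2=O(1)$. As $\int K^2\le K(0)$, there is $c>0$ such that $\Delta_n\le-c\sqrt n$ with probability tending to one along this subsequence.

(ii) Suppose $nh^6$ is bounded away from zero along a subsequence. Uniformly over $X_i\le1/2$,

$$\beta_i=h\,m'(X_i)\,\frac{\int_{-X_i/h}^\infty uK(u)\,du}{\int_{-X_i/h}^\infty K(u)\,du}+o_P(h).$$

So at least $cnh$ of the $|\beta_i|$ exceed $ch$, while a positive fraction of them are uniformly $o_P(h)$. Therefore $|\Pi\beta|^2\ge c'nh^3$, and $\Delta_n\ge c''\sqrt n$, with probability tending to one.

The variable $n^{-1/2}\{\sum_i(\varepsilon_i-\bar\varepsilon)^2-nE[\varepsilon_1^2]\}$ has a nondegenerate centered normal limit. The probability that the sum of squares is at most $nE[\varepsilon_1^2]$ thus tends to $1/2$ for centered errors. In both cases it stays away from $1/2$ for centered residuals, which contradicts (3.1). □

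### Proof of Theorem 3.5 and of its heteroscedastic version

The whole vector $(\tilde\varepsilon_i)$ is singular with respect to $F^{\otimes n}$, but each half of it is contiguous to an iid sample.

**Lemma B.1** *Under the assumptions of Theorem 3.1 or 4.1, let $n_1\le(n+1)/2$. For every $\kappa>0$ there is $C_\kappa$ such that all Borel sets $B_n\subset\mathbb R^{n_1}$ satisfy*

$$P\big((\tilde\varepsilon_1,\dots,\tilde\varepsilon_{n_1})\in B_n\big)\le\kappa+C_\kappa\,F^{\otimes n_1}(B_n)^{1/2}+o(1).$$

**Proof.** By the total variation approximation we may replace $\tilde\varepsilon_i$ by $\zeta^{-1}\circ\varepsilon_i$. Here $\zeta=\bar\varepsilon$ for $q=1$. For $q=2$, $\zeta_1=\bar\varepsilon$ and $1+\zeta_2$ is the empirical standard deviation of the errors. Choose $R$ with $P(|\zeta|>R/\sqrt n)\le\kappa$ for large $n$.

The multivariate central limit theorem holds in total variation if the covariance is finite and nonsingular and some convolution power has an absolutely continuous component [Prokhorov (1952), Bally and Caramellino (2016)]. This applies to $(\varepsilon_i^r)_{1\le r\le q}$. At a cost of $o(1)$ we may therefore replace $\sum_{i>n_1}(\varepsilon_i^r)_{1\le r\le q}$ by a normal vector independent of $\varepsilon_1,\dots,\varepsilon_{n_1}$, with density at most $Cn^{-q/2}$.

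Given $\varepsilon_1,\dots,\varepsilon_{n_1}$, this vector is a one-to-one function of $\zeta$ with Jacobian at most $Cn^q$ on $\{|\zeta|\le R/\sqrt n\}$. So the conditional density of $\zeta$ is at most $Cn^{q/2}$ there. The probability in question is bounded by

$$\kappa+o(1)+Cn^{q/2}\int_{|\theta|\le R/\sqrt n}\ \int_{B_n}\prod_{i\le n_1}f_\theta(y_i)\,dy\ d\theta .$$

Now apply the Cauchy–Schwarz inequality and $\int f_\theta^2/f\le1+C|\theta|^2$. □

Let $s(y)=y$ for $q=1$ and $s(y)=(y,(y^2-1)/2)^T$ for $q=2$. Put $J(g)=\int g\,\nabla f_0$ and

$$Z_n(g)=n^{-1/2}\sum_{i=1}^n\big\{g(\tilde\varepsilon_i)-g(\varepsilon_i)-J(g)^Ts(\varepsilon_i)\big\}.$$

This is linear in $g$ and vanishes on constants. Also $|J(g)|\le C\operatorname{sd}(g)$, where sd is the standard deviation under $F$.

*Smooth functions.* Let $g$ be smooth with compact support, or $g(y)=y^r$ with $r\le q$. Put $\hat e_i=\gamma\circ\hat\varepsilon_i$. By (A.2) and Taylor's formula,

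$$g(\hat e_i)=g(\varepsilon_i)-g'(\varepsilon_i)\iota(\varepsilon_i)^T\hat\delta(X_i)+O\big((1+|\varepsilon_i|^q)|\hat\delta(X_i)|^2\big).$$

Apply appendix A with the true data in the role of $\omega'$ and with $\delta=0$. Lemma A.2 shows that $\hat\delta=G(0)\in\mathcal D$ with probability tending to one. Add the entries of $g'\iota$ and the function $1+|e|^q$ to $\mathcal W$. Lemma A.1 with $\ell=h$, together with $\int\hat\delta=0$, then gives

$$\frac1n\sum_i\{g(\hat e_i)-g(\varepsilon_i)\}=O_P(\tau\rho+\rho_2^2)=o_P(n^{-1/2}).$$

The choices $g(y)=y^r$ show that $\tilde\varepsilon_i=\hat\zeta^{-1}\circ\hat e_i$ with $\hat\zeta=n^{-1}\sum_is(\varepsilon_i)+o_P(n^{-1/2})$. For smooth compactly supported $g$, a Taylor expansion in $\hat\zeta$ and the identity $E[g'(\varepsilon_1)\iota(\varepsilon_1)]=-J(g)$ now yield $Z_n(g)=o_P(1)$.

*Square integrable functions.* Split $n^{-1/2}\sum_i\{g(\tilde\varepsilon_i)-E[g(\varepsilon_1)]\}$ into two halves. By exchangeability Lemma B.1 applies to each. With Chebyshev's inequality we get, for every $c>0$,

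$$\lim_{d\to0}\ \sup_{\operatorname{sd}(g)\le d}\ \limsup_{n\to\infty}P(|Z_n(g)|>c)=0 .$$

Smooth compactly supported functions are dense in $L^2(F)$, so $Z_n(g)=o_P(1)$ for all $g\in L^2(F)$.

*Donsker classes.* A Donsker class is totally bounded for the semimetric $\operatorname{sd}(g_1-g_2)$, and its empirical process is asymptotically equicontinuous [van der Vaart and Wellner (1996), section 2.1]. Apply Lemma B.1 to measurable covers of the sets on which the modulus of continuity of a half-sample process exceeds $c$. This shows that $Z_n$ is asymptotically equicontinuous on $\mathcal G$. Pointwise convergence and total boundedness complete the proof. □

### Proof of Corollary 3.6 and of its heteroscedastic version

For an iid sample $y_1,\dots,y_n$ from $F$ the following facts are standard.

- With probability tending to one, zero is an interior point of the convex hull of the $g(y_i)$.
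- $\max_i|g(y_i)|=o_P(\sqrt n)$.
- $n^{-1}\sum_ig(y_i)g(y_i)^T\to\Sigma$ in probability.
- $n^{-1}\sum_ig(y_i)I\{y_i\le y\}\to E[g(\varepsilon_1)I\{\varepsilon_1\le y\}]$ in probability, uniformly in $y$.

By Lemma B.1 they hold for each half of $(\tilde\varepsilon_i)$, and hence for the whole vector. By Theorem 3.5, $\bar g=n^{-1}\sum_ig(\tilde\varepsilon_i)=O_P(n^{-1/2})$.

The usual Lagrange multiplier argument [Owen (2001), section 11.2] uses only these properties. It gives $np_i=(1+\nu^Tg(\tilde\varepsilon_i))^{-1}$ with $\nu=\Sigma^{-1}\bar g+o_P(n^{-1/2})$. Expanding the weights, we obtain

$$\overline F_n(y)=\frac1n\sum_ig_y(\tilde\varepsilon_i)+o_P(n^{-1/2})$$

uniformly in $y$. The class $\{g_y:y\in\mathbb R\}$ is Donsker, so Theorem 3.5 and its heteroscedastic version give the assertion. This also completes the proof of Theorem 4.1. □

## C References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

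V. Bally and L. Caramellino (2016). *Asymptotic development for the CLT in total variation distance.* Bernoulli 22, 2442–2485.

G. Chen and R. A. Lockhart (2001). *Weak convergence of the empirical process of residuals in linear models with many parameters.* Ann. Statist. 29, 748–762.

S. Efromovich (2005). *Estimation of the density of regression errors.* Ann. Statist. 33, 2194–2227.

C. Heuchenne and I. Van Keilegom (2010). *Goodness-of-fit tests for the error distribution in nonparametric regression.* Comput. Statist. Data Anal. 54, 1942–1951.

N. L. Hjort, I. W. McKeague and I. Van Keilegom (2009). *Extending the scope of empirical likelihood.* Ann. Statist. 37, 1079–1111.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2005). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Technical report, Ruhr-Universität Bochum.

U. U. Müller, A. Schick and W. Wefelmeyer (2004). *Estimating linear functionals of the error distribution in nonparametric regression.* J. Statist. Plann. Inference 119, 75–93.

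U. U. Müller, A. Schick and W. Wefelmeyer (2007). *Estimating the error distribution function in semiparametric regression.* Statist. Decisions 25, 1–18.

N. Neumeyer and I. Van Keilegom (2010). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* J. Multivariate Anal. 101, 1067–1078.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall/CRC.

H. Peng and A. Schick (2018). *Maximum empirical likelihood estimation and related topics.* Electron. J. Stat. 12, 2962–2994.

D. A. Pierce and K. J. Kopecky (1979). *Testing goodness of fit for the distribution of errors in regression models.* Biometrika 66, 1–5.

Yu. V. Prokhorov (1952). *A local theorem for densities.* Dokl. Akad. Nauk SSSR 83, 797–800 (in Russian).

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

R. Ramer (1974). *On nonlinear transformations of Gaussian measures.* J. Funct. Anal. 15, 166–187.

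M. Rosenblatt (1952). *Remarks on a multivariate transformation.* Ann. Math. Statist. 23, 470–472.

A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

A. W. van der Vaart and J. A. Wellner (2007). *Empirical processes indexed by estimated functions.* IMS Lecture Notes Monogr. Ser. 55, 234–252.
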